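\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{{\cal R}}
\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\fA}{{\mathfrak A}}
\newcommand{\fP}{{\mathfrak P}}
\newcommand{\vv}{{\mathfrak v}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\KL}{{\sf KL}}
\newcommand{\Ent}{{\sf Ent}}
\newcommand{\Capa}{{\sf Cap}}
\newcommand{\osc}{\mathop{\rm osc}}
\newcommand{\uV}{\underline{V}}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Risk-Averse Stochastic Optimal Control: a statistical upper bound with a horizon-free confidence margin}
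\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study statistical upper bounds for Stochastic Optimal Control (SOC) problems with nested convex risk measures, computed from forward passes of Stochastic Dual Dynamic Programming (SDDP). The bound of Guigues, Shapiro and Cheng holds in expectation, and its bias can be exponential in the number $T$ of stages even for exact value functions. We construct a confidence bound that is valid for every sample size and under optional stopping. Its one additional input is a bound $D$ on the oscillation of the approximation error over the states of a stage. For stable systems and for reservoir models, $D$ need not grow with $T$. Given $D$, the confidence margin depends neither on $T$ nor on the state dimension. When the Bellman residuals vanish, $B\ge T$ stage problems certify a gap of $(1+o(1))\,CDT/\ln B$, where $C$ is a channel capacity determined by the risk measure. For $\ln B=o(T)$ we prove that no procedure with $B$ local queries does better, even in the constant. For Kullback--Leibler and mean--$\avr$ measures, under explicit nondegeneracy conditions, the certified gap after $S$ passes is $O(1/S)$ uniformly in $T$.

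\medskip
\noindent{\bf Key Words:} stochastic optimal control, SDDP, nested risk measures, statistical upper bounds, stopping rules, oracle complexity.

\medskip
\noindent{\bf AMS subject classifications:} 90C15, 90C39, 90C60.

\section{Introduction}

The SDDP method \cite{PP} is widely used for multistage stochastic problems with long horizons; see the review \cite{FR}. Its cuts give a deterministic lower bound on the optimal value. In the risk-neutral case an upper bound is obtained by simulating the current policy. With nested risk measures this fails, because the value of the policy is computed under a worst-case distribution which is unknown.

Deterministic upper bounds for risk-averse problems come from inner approximations \cite{PMF} and from dual SDDP \cite{dCL}, and both yield policies with guaranteed value \cite{MdCL}. They need a Lipschitz constant of the value functions, and the worst-case effort of such schemes is exponential in the state dimension (cf.\ \cite{ZS}). On the statistical side, importance sampling was proposed in \cite{KM}. Sampling from the current risk-adjusted probabilities \cite{LS,DG} is cheap, but the estimate may be too low before convergence, as noted in \cite{DG}.

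The closest work is that of Guigues, Shapiro and Cheng \cite{GSC}. For risk measures of the form $\inf_\theta\bbe[\Psi(Z,\theta)]$, they run the recursion $\vv_t=\Psi(\hat c_t+\vv_{t+1},\hat\theta_t)$ backward along a scenario with costs $\hat c_t$. Their Proposition 4.1 states that $\bbe[\vv_1]$ bounds the value of the policy, and hence the optimal value. It controls neither the bias nor the sampling error, and the bias can be exponential in $T$ (Example \ref{ex-gsc} below). Related pathwise recursions with martingale corrections \cite{BSZ,BGS} are exact when given the true solution, but their confidence intervals are asymptotic. We know of no earlier statistical bound for this class of problems that has a finite-sample guarantee and certifies an arbitrarily small gap per stage at a cost subexponential in both the horizon and the dimension.

We give such a bound, for arbitrary convex risk measures. It requires a known bound $D$ on the \emph{oscillation} of the error $V_t-\uV_t$ of the approximate value functions; the error itself may be of order $T$. The results are as follows.
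\begin{itemize}
\item For any $\lambda>0$, $S$ forward passes give a confidence bound of level $1-\beta$ with margin $2\lambda(e^{D/\lambda}-1)\ln(1/\beta)/S$. It holds for all $S$ simultaneously, and cuts may be added between the passes (Proposition \ref{pr-main}). The bound is a sum over stages, so errors are not amplified from one stage to the next.
\item Risk aversion adds a premium of at most $\lambda C$ per stage, and in several cases none. Once the Bellman residuals are small, the number of passes needed for a given gap per stage does not increase with $T$ (Proposition \ref{pr-gap}).
\item The resulting gap $CDT/\ln B$, for $B$ stage problems, is asymptotically optimal, including the constant. If $D$ is of order $T$, exponential effort is unavoidable (Proposition \ref{pr-lower}).
\end{itemize}

Several ingredients are known. Bellman residuals along sampled paths are used for risk-neutral problems in \cite{EMGM,Lec,Woz}. The simple behaviour of entropic risk under nesting is used for SDDP in \cite{DMP}, and oscillation bounds are familiar in average-cost reinforcement learning \cite{BT}. The main new step is the supermartingale in the proof of Proposition \ref{pr-main}, which removes the horizon from the margin.

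Section \ref{sec-rn} sets up the model and recalls the risk-neutral case. Section \ref{sec-risk} compares convex risk measures with entropic ones. The bound is derived in Section \ref{sec-ra} and its optimality is proved in Section \ref{sec-opt}. The Appendix constructs a policy with a certified value and treats Stochastic Programming formulations.

As for notation, $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, $[a]_+=\max\{a,0\}$, and $\osc_{\X}f=\sup_\X f-\inf_\X f$. The set of probability vectors in $\bbr^N$ is $\fP$, and $\KL(Q\|q)=\sum_iQ_i\ln(Q_i/q_i)\in[0,+\infty]$.

\section{Risk-neutral Stochastic Optimal Control}\label{sec-rn}

At stage $t=1,\dots,T$ the system is in a state $x_t\in\X_t$, where $\X_1=\{x_1\}$. A policy chooses $u_t$ in a nonempty set $\U_t(x_t)$, as a function of $\xi_{[t-1]}$. The cost $c_t(x_t,u_t,\xi_t)\in\bbr$ is paid, and the next state is $x_{t+1}=F_t(x_t,u_t,\xi_t)\in\X_{t+1}$. There is a final cost $c_{T+1}(x_{T+1})$. As in \cite{GSC}, we assume:
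\begin{itemize}
\item[(A)] The vectors $\xi_1,\dots,\xi_T$ are independent, and $\xi_t$ takes values $\xi_{t1},\dots,\xi_{tN}$ with fixed probabilities $p_{ti}>0$.
\end{itemize}
We write $c_{ti}$ and $F_{ti}$ for the data at $\xi_{ti}$, and identify functions of $\xi_t$ with vectors in $\bbr^N$.

An SDDP type algorithm supplies approximations $\uV_t:\X_t\to\bbr$ of the value functions, with $\uV_{T+1}=c_{T+1}$. Solving the stage problem at $x\in\X_t$ gives a control $\hat u_t(x)\in\U_t(x)$, and with it
\begin{equation}\label{eq-y}
x^+_{ti}(x):=F_{ti}(x,\hat u_t(x)),\qquad
y_{ti}(x):=c_{ti}(x,\hat u_t(x))+\uV_{t+1}(x^+_{ti}(x)),\quad i=1,\dots,N.
\end{equation}
The validity of our bounds will not depend on how $\uV_t$ and $\hat u_t$ were obtained. In particular, convexity of the problem is needed only for generating cuts.

Let $\hat x_t$ be the states visited by the policy $\hat u$. By telescoping, its expected total cost is
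\begin{equation}\label{eq-rn}
\uV_1(x_1)+\sum_{t=1}^T\bbe\big[p_t^\top y_t(\hat x_t)-\uV_t(\hat x_t)\big]
\end{equation}
(cf.\ \cite{EMGM}, \cite[Lemma 3.2]{Lec}). We look for a risk-averse counterpart of \eqref{eq-rn}. A direct change of measure is too expensive: for nested $\avr_\alpha$, the density of the worst-case distribution can be as large as $\alpha^{-T}$.

\section{Preliminaries on risk measures}\label{sec-risk}

Let $\R:\bbr^N\to\bbr$ be a convex risk measure, i.e., convex, monotone and translation equivariant. Its conjugate $\R^*$ has domain $\fA\subset\fP$, and $\R(y)=\max_{Q\in\fA}\{Q^\top y-\R^*(Q)\}$. If $\R$ is coherent, then $\R^*=0$ on $\fA=\partial\R(0)$; see \cite{SDR}. The function
\[
g(Q,y):=\R(y)+\R^*(Q)-Q^\top y
\]
is nonnegative and lower semicontinuous. It vanishes exactly when $Q\in\partial\R(y)$, and it does not change when a constant is added to $y$.

For $\lambda>0$ and $q\in\fP$, let $\Ent_{\lambda,q}(z):=\lambda\ln\sum_iq_ie^{z_i/\lambda}$. We call $(a,q)\in\bbr\times\fP$ a \emph{$\lambda$-majorant of $\R$ at $y$} if
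\begin{equation}\label{eq-maj}
\R(y+z)\le a+\Ent_{\lambda,q}(z)\quad\text{for all }z\in\bbr^N.
\end{equation}
Its \emph{premium} is $a-\R(y)\ge0$. The vector $q$ will serve as a sampling distribution. Define
\[
\Gamma_\lambda(y,q):=\sup_{Q\in\fA}\big\{\lambda\KL(Q\|q)-g(Q,y)\big\},\qquad
\Gamma_\lambda(y):=\min_{q\in\fP}\Gamma_\lambda(y,q),
\]
and, for a nonempty set $\mathfrak B\subset\fP$, its \emph{capacity}
\[
\Capa(\mathfrak B):=\min_{q\in\fP}\,\sup_{Q\in\mathfrak B}\KL(Q\|q).
\]
Both minima are attained, by lower semicontinuity in $q$. Taking $q$ uniform shows that $\Capa(\mathfrak B)\le\ln N$.

\begin{proposition}\label{pr-maj}
{\rm (i)} If $\Gamma_\lambda(y,q)<\infty$, then $(\R(y)+\Gamma_\lambda(y,q),q)$ is a $\lambda$-majorant of $\R$ at $y$. Moreover, $0\le\Gamma_\lambda(y)\le\lambda\,\Capa(\fA)$.

{\rm (ii)} For every nonempty compact set $\Y\subset\bbr^N$,
\[
\limsup_{\lambda\downarrow0}\ \sup_{y\in\Y}\frac{\Gamma_\lambda(y)}{\lambda}\le C_\Y:=\sup_{y\in\Y}\Capa(\partial\R(y)).
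\]
\end{proposition}

\proof
(i) We have $\R(y+z)=\R(y)+\max_{Q\in\fA}\{Q^\top z-g(Q,y)\}$. The Gibbs inequality $Q^\top z\le\lambda\KL(Q\|q)+\Ent_{\lambda,q}(z)$ then gives \eqref{eq-maj}. Choosing $Q\in\partial\R(y)$ shows that $\Gamma_\lambda(y,q)\ge0$, and the upper estimate follows from $g\ge0$.

(ii) By compactness it suffices to consider sequences $\lambda_k\downarrow0$ and $y_k\to y\in\Y$ along which $\Gamma_{\lambda_k}(y_k)/\lambda_k$ converges. Fix $\gamma>0$. Mixing a minimizer in $\Capa(\partial\R(y))$ with a small multiple of the uniform vector, we get a positive $q\in\fP$ with $\KL(Q\|q)\le C_\Y+\gamma$ for all $Q\in\partial\R(y)$. The function $\KL(\cdot\|q)$ is continuous and bounded on $\fP$, so the supremum in $\Gamma_{\lambda_k}(y_k,q)$ is attained at some $Q_k$. This supremum is nonnegative, whence $g(Q_k,y_k)\le\lambda_k\KL(Q_k\|q)\to0$. Along a subsequence, $Q_k\to Q$ with $g(Q,y)=0$, and
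$\Gamma_{\lambda_k}(y_k)/\lambda_k\le\KL(Q_k\|q)\to\KL(Q\|q)\le C_\Y+\gamma$.
\eop

For the main risk measures of \cite{GSC}, majorants are explicit. Below, $p$ is the reference distribution.

\begin{example}[mean--$\avr$]\label{ex-avr}{\rm
Let $\avr_\alpha(Z)=\min_{h\in\bbr}\{h+\alpha^{-1}\bbe[Z-h]_+\}$, and consider a convex combination $\R=w_0\bbe+\sum_jw_j\avr_{\alpha_j}$ with $w_0<1$ and $\alpha_j\in(0,1)$. Every $Q\in\fA$ satisfies $w_0p\le Q\le\kappa p$, where $\kappa:=w_0+\sum_jw_j/\alpha_j$. Hence $(\R(y)+\lambda\ln\kappa,\,p)$ is a $\lambda$-majorant. If $p$ is uniform, symmetry and convexity give $\Capa(\fA)=\max_{Q\in\fA}\KL(Q\|p)$. For $\avr_\alpha$ with $\alpha N$ an integer, this equals $\ln(1/\alpha)$.

Suppose now that $w_0>0$ and that any two components of $y$ differ by at least $\Delta>0$. On the cone of vectors ordered like $y$, $\R$ is a linear function $z\mapsto q^\top z$ with $q\in\fA$. Then $(\R(y),q)$ is a $\lambda$-majorant, with \emph{zero premium}, whenever
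\[
2\lambda\ln(\kappa/w_0)\le\Delta .
\]
Indeed, for $Q\in\fA$ the vector $y'=y+\frac\Delta2\,{\rm sign}(Q-q)$ lies in that cone. So $Q^\top y'\le q^\top y'$, which means $g(Q,y)\ge\frac\Delta2\|Q-q\|_1$. On the other hand,
$\KL(Q\|q)\le\sum_i(Q_i-q_i)\ln(Q_i/q_i)\le\|Q-q\|_1\ln(\kappa/w_0)$.
}\eop\end{example}

\begin{example}[Kullback--Leibler ambiguity]\label{ex-kl}{\rm
For radius $\eta>0$ we have $\R(y)=\min_{\tau\ge0}\{\tau\eta+\Ent_{\tau,p}(y)\}$, where $\Ent_{0,p}(y):=\max_iy_i$. Let $\hat\tau$ be a minimizer, and put
\[
\tau=\max\{\hat\tau,\lambda\},\qquad a=\tau\eta+\Ent_{\tau,p}(y),\qquad q_i\propto p_ie^{y_i/\tau}.
\]
Entropic risk is nonincreasing in its parameter, so $\R(y+z)\le a+\Ent_{\tau,q}(z)\le a+\Ent_{\lambda,q}(z)$. For the same reason the premium is at most $\eta[\lambda-\hat\tau]_+$. It is zero when $\lambda\le\hat\tau$.
}\eop\end{example}

\begin{example}[smooth generating functions]\label{ex-psi}{\rm
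Let the convex risk measure have the form $\R(y)=\inf_\theta\sum_ip_i\Psi(y_i,\theta)$, with the infimum at $y$ attained at $\hat\theta$. Suppose that $\psi=\Psi(\cdot,\hat\theta)$ is twice differentiable, with $\psi'>0$ and $\lambda\psi''\le\psi'$. Then $s\mapsto\psi(\lambda\ln s)$ is concave, so
\[
\psi(y_i+z_i)\le\psi(y_i)+\lambda\psi'(y_i)(e^{z_i/\lambda}-1).
\]
With $q_i\propto p_i\psi'(y_i)$, this gives $\R(y+z)\le\R(y)$ whenever $\Ent_{\lambda,q}(z)=0$. By translation equivariance, $(\R(y),q)$ is a $\lambda$-majorant, again with zero premium.
}\eop\end{example}

\section{Risk-averse Stochastic Optimal Control}\label{sec-ra}

\subsection{Risk-averse setting}

The total cost is now evaluated by the nested composition of risk measures $\R_1,\dots,\R_T$. The optimal value is $V_1(x_1)$, where $V_{T+1}=c_{T+1}$ and (see \cite{SDR})
\begin{equation}\label{eq-dp}
V_t(x)=\inf_{u\in\U_t(x)}\R_t\big(c_t(x,u,\xi_t)+V_{t+1}(F_t(x,u,\xi_t))\big).
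\end{equation}
\begin{itemize}
\item[(B)] Each $\R_t$ is a convex risk measure, with dual set $\fA_t$, and each $V_t$ is finite on $\X_t$.
\end{itemize}
The value functions $\hat V_t$ of the policy $\hat u$ satisfy \eqref{eq-dp} with $u=\hat u_t(x)$ in place of the infimum. The \emph{Bellman residual} is $\delta_t(x):=\R_t(y_t(x))-\uV_t(x)$. The next example shows what has to be improved.

\begin{example}\label{ex-gsc}{\rm
Take a single state and a single control, $c_t=\xi_t$ uniform on $\{0,1\}$, $c_{T+1}=0$ and $\R_t=\avr_{3/4}$. Then $V_t=\frac23(T-t+1)$. With exact value functions, the construction of \cite{GSC} uses $\hat\theta_t=V_{t+1}$, and $w_t:=\vv_t-V_t$ satisfies
\[
w_{T+1}=0,\qquad w_t=\tfrac43[\xi_t+w_{t+1}]_+-\tfrac23 .
\]
Enumerating four cases gives $\bbe[w_{T-1}]=\frac29$, and $[s]_+\ge s$ gives $\bbe[w_t]\ge\frac43\bbe[w_{t+1}]$. Thus $\bbe[\vv_1]-V_1\ge\frac29(\frac43)^{T-2}$. For $T=120$ the optimal value is $80$, while $\bbe[\vv_1]>10^{14}$.
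}\eop\end{example}

Let $W$ stand for either $V$ or $\hat V$, depending on which value is to be bounded, and put $e_t:=W_t-\uV_t$. In both cases $e_{T+1}=0$ and
\begin{equation}\label{eq-sub}
W_t(x)\le\R_t(y_t(x)+z),\qquad\text{where } z_i=e_{t+1}(x^+_{ti}(x)).
\end{equation}
Our additional input is the following.
\begin{itemize}
\item[(C)] A number $D>0$ is known such that $\osc_{\X_t}e_t\le D$ for $t=1,\dots,T$.
\end{itemize}
For a fixed policy, our argument uses only the finitely many states that the policy can reach, so some finite $D$ always exists. The question is whether $D$ can be chosen independently of $T$. If $V_t$ and $\uV_t$ are $L$-Lipschitz on sets of diameter at most $d$, then $D=2Ld$ works for $W=V$. The following condition involves only the model.
\begin{itemize}
\item[(C$'$)] For every $t$ and $x,x'\in\X_t$, each policy started from $x'$ at stage $t$ can be \emph{imitated} from $x$: some policy started from $x$ has a total cost larger by at most $D_0$ on every scenario.
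\end{itemize}
Nested risk is monotone and translation equivariant, so (C$'$) gives $\osc_{\X_t}V_t\le D_0$. Then (C) holds for $W=V$ with any positive $D\ge D_0+\max_{t\le T}\osc_{\X_t}\uV_t$, and the last term can be bounded from the cuts. If $\uV_t\le V_t$, one may also replace $\uV_t$ by $\max\{\uV_t,\sup_{\X_t}\uV_t-D_0\}$. This is still a lower bound on $\X_t$, and it permits $D=2D_0$.

\begin{example}[stable systems]{\rm
Suppose that $\U_t$ does not depend on the state, the maps $F_{ti}(\cdot,u)$ are $\varrho$-Lipschitz with $\varrho<1$, all costs are $L$-Lipschitz in the state, and the sets $\X_t$ have diameter at most $d$. Copying the controls gives (C$'$) with $D_0=Ld/(1-\varrho)$.
}\eop\end{example}

\begin{example}[reservoirs]{\rm
Let the storage vector satisfy $0\le x\le\bar x$ and the release $0\le u\le\min\{x,\bar u\}$. The next state is $\min\{\bar x,x-u+\xi_t\}$, with inflow $\xi_t\ge0$; all operations are componentwise. Suppose that $c_{T+1}=0$ and that the stage costs depend only on $(u,\xi_t)$ and are $L$-Lipschitz in $u$ for $\|\cdot\|_1$. A trajectory $(x'_t,u'_t)$ is imitated by $u_t=\min\{u'_t,x_t\}$. The shortfall $s_t=[x'_t-x_t]_+$ satisfies $0\le u'_t-u_t\le s_t$ and $s_{t+1}\le s_t-(u'_t-u_t)$. Hence $\sum_t\|u'_t-u_t\|_1\le\|\bar x\|_1$, and (C$'$) holds with $D_0=L\|\bar x\|_1$.
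}\eop\end{example}

\subsection{Statistical upper bounds}\label{sec-bound}

Fix $\lambda>0$ and thresholds $h_1,\dots,h_T\in\bbr$, and put
\[
K:=e^{D/\lambda}.
\]
For each $t$ and $x\in\X_t$, choose a $\lambda$-majorant $(a_t(x),q_t(x))$ of $\R_t$ at $y_t(x)$. Let
\[
r_t(x):=a_t(x)-\uV_t(x),
\]
which is the Bellman residual plus the premium. A \emph{pass} starts at $\hat x_1=x_1$ and, for $t=1,\dots,T$, does the following.
\begin{enumerate}
\item Solve the stage problem at $\hat x_t$ and form the vector $y_t(\hat x_t)$ of \eqref{eq-y}.
\item Compute the majorant at this vector and record $r_t(\hat x_t)$.
\item Draw $i$ from the distribution $q_t(\hat x_t)$ and set $\hat x_{t+1}=x^+_{ti}(\hat x_t)$.
\end{enumerate}
Like an ordinary forward step, a pass solves $T$ stage problems. It returns
\[
G:=\uV_1(x_1)+\sum_{t=1}^Th_t,\qquad Z:=\sum_{t=1}^T\big[r_t(\hat x_t)-h_t\big]_+ .
\]
Probabilities and expectations below refer to this sampling scheme. Our main result is the following.

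\begin{proposition}\label{pr-main}
Suppose that {\rm (A)--(C)} hold. Let $\nu>0$ and $\sigma:=(1+\nu^{-1})\lambda(K-1)$. Then
\begin{equation}\label{eq-main}
\bbe\exp\left\{\frac{W_1(x_1)-G-(1+\nu)KZ}{\sigma}\right\}\le1 .
\end{equation}
This has two consequences.

{\rm (i)} We have $W_1(x_1)\le\bbe[G+KZ]$ for all thresholds, and therefore
\begin{equation}\label{eq-static}
W_1(x_1)\le\uV_1(x_1)+\sum_{t=1}^T\avr_{1/K}\big(r_t(\hat x_t)\big).
\end{equation}

{\rm (ii)} Let $(G_s,Z_s)$, $s=1,2,\dots$, come from independent passes, let $\beta\in(0,1)$, and put
\begin{equation}\label{eq-U}
U_S:=\frac1S\sum_{s=1}^S\big(G_s+(1+\nu)KZ_s\big)+\frac{\sigma\ln(1/\beta)}{S}.
\end{equation}
Then
\[
\bbp\big(W_1(x_1)\le U_S\ \text{for all }S\ge1\big)\ge1-\beta .
\]
For $W=V$, this remains true if the approximations, controls, majorants and thresholds of each pass are chosen on the basis of the earlier passes, provided that $D,\lambda,\nu$ stay fixed and {\rm (C)} holds at every pass.
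\end{proposition}

\proof
Put
\[
f_t(x):=\frac1\lambda\Big(e_t(x)-\sum_{j=t}^Th_j\Big),\qquad
\rho_t:=\frac1\lambda\big[r_t(\hat x_t)-h_t\big]_+ ,
\]
so that $f_{T+1}=0$. Let $\bbe_t$ denote expectation conditional on the draws made before stage $t$; these determine $\hat x_t$ and $\rho_t$. By \eqref{eq-sub} and \eqref{eq-maj},
$e_t(\hat x_t)\le r_t(\hat x_t)+\lambda\ln\bbe_t\exp\{e_{t+1}(\hat x_{t+1})/\lambda\}$. Hence
\begin{equation}\label{eq-step}
\bbe_t\exp\{f_{t+1}(\hat x_{t+1})\}\ge\exp\{f_t(\hat x_t)-\rho_t\}.
\end{equation}

We normalize $f_t$ by a running maximum, taken backward in time. Define the deterministic numbers
\[
m_t:=\inf_{\X_t}f_t,\qquad M_t:=\max_{t\le j\le T+1}m_j,\qquad \gamma_t:=M_t-M_{t+1}\ge0,
\]
which are finite by (C), and let $Y_t:=\exp\{f_t(\hat x_t)-M_t\}$. Since $f_t\le m_t+D/\lambda\le M_t+D/\lambda$, we have
\begin{equation}\label{eq-Y}
0<Y_t\le K,\qquad Y_{T+1}=1,\qquad Y_t\ge1\ \text{ whenever } M_t=m_t .
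\end{equation}
In particular, $Y_t\ge1$ whenever $\gamma_t>0$. By \eqref{eq-step},
\[
\bbe_t[Y_{t+1}]\ge Y_te^{\gamma_t-\rho_t}\ge Y_t+Y_t(\gamma_t-\rho_t).
\]

Let $\Lambda:=K+(K-1)/\nu$ and $H_t:=\Lambda-Y_t>0$. The function $Y\mapsto Y/(\Lambda-Y)$ is increasing on $(0,K]$. So by \eqref{eq-Y}, the ratio $Y_t/H_t$ is always at most $K/(\Lambda-K)$, and it is at least $1/(\Lambda-1)$ when $\gamma_t>0$. It follows that
\begin{equation}\label{eq-super}
\bbe_t[H_{t+1}]\le H_t\Big(1-(\gamma_t-\rho_t)\frac{Y_t}{H_t}\Big)
\le H_t\exp\Big\{\frac{K\rho_t}{\Lambda-K}-\frac{\gamma_t}{\Lambda-1}\Big\}.
\end{equation}

Choose a deterministic $t_0\in\{1,\dots,T+1\}$ with $m_{t_0}=M_1$. Then $M_{t_0}=m_{t_0}$, so \eqref{eq-Y} gives $H_{t_0}\le\Lambda-1=H_{T+1}$. Also $\sum_{t=t_0}^T\gamma_t=M_1$. By \eqref{eq-super}, the process
\[
H_t\exp\Big\{\sum_{j=t_0}^{t-1}\Big(\frac{\gamma_j}{\Lambda-1}-\frac{K\rho_j}{\Lambda-K}\Big)\Big\},\qquad t=t_0,\dots,T+1,
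\]
is a supermartingale. Comparing its two ends, we obtain
\[
\bbe\exp\Big\{\frac{M_1}{\Lambda-1}-\frac{K}{\Lambda-K}\sum_{t=t_0}^T\rho_t\Big\}\le1 .
\]
Since $\X_1=\{x_1\}$, we have $M_1\ge m_1=(W_1(x_1)-G)/\lambda$. Moreover $\sum_{t=t_0}^T\rho_t\le Z/\lambda$, $\lambda(\Lambda-1)=\sigma$ and $\lambda(\Lambda-K)=\sigma/(1+\nu)$. This proves \eqref{eq-main}.

For (i), apply Jensen's inequality to \eqref{eq-main} and let $\nu\downarrow0$; note that $Z$ takes finitely many values. The law of the pass does not depend on the thresholds, so minimizing over each $h_t$ gives \eqref{eq-static}.

For (ii), inequality \eqref{eq-main} holds for each pass conditionally on the earlier ones, always with the same number $W_1(x_1)$. Thus
\[
\exp\Big\{\sigma^{-1}\sum_{s=1}^S\big(W_1(x_1)-G_s-(1+\nu)KZ_s\big)\Big\},\qquad S\ge0,
\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality \cite{Vil}, it ever exceeds $1/\beta$ with probability at most $\beta$. It exceeds $1/\beta$ at time $S$ exactly when $W_1(x_1)>U_S$.
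\eop

\begin{remark}{\rm
Inequality \eqref{eq-static} bounds a nested risk by a sum of static risks whose level $1/K$ does not depend on the stage. In the risk-neutral case, $(p_t^\top y,p_t)$ is a $\lambda$-majorant for every $\lambda$. As $\lambda\to\infty$ we have $K\to1$, and the right-hand side of \eqref{eq-static} tends to the exact policy value \eqref{eq-rn}. Part (ii) uses no normal approximation and no bound on the range or variance of $Z$.
}\eop\end{remark}

\subsection{Size of the certified gap}

The hypotheses of this subsection affect only the size of $U_S$, not its validity. Let $\Gamma$ be an upper bound on the premiums of the chosen majorants. By Proposition \ref{pr-maj}, we can always arrange
\[
\Gamma=\lambda C,\qquad C:=\max_t\Capa(\fA_t)\le\ln N .
\]

\begin{proposition}\label{pr-gap}
Let $\nu=1$.

{\rm (i)} Fix the approximations and a tolerance $\delta$, and take $h_t=\delta+\Gamma$. If the Bellman residuals at the visited states are at most $\delta$, then
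\begin{equation}\label{eq-gap1}
U_S-\uV_1(x_1)=T(\delta+\Gamma)+\frac{2\lambda(e^{D/\lambda}-1)\ln(1/\beta)}{S}.
\end{equation}
In particular, with $B:=ST\ge3$ stage problems, $\lambda=D/\ln(B/\ln B)$ and $\Gamma=\lambda C$,
\begin{equation}\label{eq-gap2}
U_S-\uV_1(x_1)\le T\delta+\frac{DT}{\ln B-\ln\ln B}\Big(C+\frac{2\ln(1/\beta)}{\ln B}\Big).
\end{equation}

{\rm (ii)} Suppose instead that pass $s$ uses approximations $\uV^{s-1}_t$, visits states $\hat x^s_t$ with residuals $\delta^s_t$, and is followed by a backward step such that, for $t\le T$ and some $\ell>0$,
\[
\uV^{s-1}_t\le\uV^s_t\le V_t\le\uV^0_t+\ell T\ \text{ on }\X_t,\qquad
\uV^s_t(\hat x^s_t)\ge\uV^{s-1}_t(\hat x^s_t)+\delta^s_t .
\]
Suppose that all $\uV^s_t$, $s\ge0$, are $L$-Lipschitz and that each $\X_t$ contains an $\varepsilon/(2L)$-net of at most $n_\varepsilon$ points. With $h_t=\varepsilon+\Gamma$, every run satisfies, for all $S$,
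\begin{equation}\label{eq-gap3}
U_S-\uV^S_1(x_1)\le T(\varepsilon+\Gamma)+\frac{2K\big(n_\varepsilon\ell T^2+\lambda\ln(1/\beta)\big)}{S}.
\end{equation}
\end{proposition}

\proof
(i) All $Z_s$ vanish, which gives \eqref{eq-gap1}. The stated $\lambda$ gives $K/S=T/\ln B$, and \eqref{eq-gap2} follows.

(ii) We use a covering argument, as in \cite[Theorem 3.5(b)]{Lec}. The function $\uV^s_t-\uV^{s-1}_t$ is nonnegative, $2L$-Lipschitz, and at least $\delta^s_t$ at $\hat x^s_t$. So it is at least $[\delta^s_t-\varepsilon]_+$ at the nearest point of the net. The total increase at each net point is at most $\ell T$. Hence
$\sum_sZ_s\le\sum_t\sum_s[\delta^s_t-\varepsilon]_+\le n_\varepsilon\ell T^2$.
Insert this and $G_s\le\uV^S_1(x_1)+T(\varepsilon+\Gamma)$ into \eqref{eq-U}.
\eop

We note three consequences. First, let $C>0$ and $\lambda=\varepsilon/(2C)$. By \eqref{eq-gap1}, the gap $T(\delta+\varepsilon)$ is certified as soon as
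\[
S\ge\frac{2e^{2CD/\varepsilon}\ln(1/\beta)}{CT}.
\]
For fixed $D$ this number decreases with $T$, and for a long enough horizon one pass suffices.

Second, suppose that a zero-premium condition of Examples \ref{ex-avr}--\ref{ex-psi} holds at the visited states with a common $\lambda$. Then we may take $\Gamma=0$, and the \emph{total} gap in excess of $T\delta$ is $O(1/S)$, with a constant depending only on $D$, $\lambda$ and $\beta$.

Third, the backward step in (ii) is the usual addition of valid cuts that are tight at the trial points. Suppose that (C) holds throughout with the same $D$, and choose $\lambda$ so that $\Gamma\le\varepsilon$. The rule ``stop when $U_S-\uV^S_1(x_1)\le3\varepsilon T$'' is then wrong with probability at most $\beta$, and it needs no separate simulation. With the other constants fixed, it stops after $O(T)$ iterations. A count linear in $T$ was obtained in \cite{Lec} for risk-neutral problems, without a stopping test. The factor $n_\varepsilon$, which is exponential in the dimension, is the cost of building the approximations; it is absent from (i).

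\section{Optimality of the bound}\label{sec-opt}

The right-hand side of \eqref{eq-gap2} decreases only logarithmically in $B$. We now show that this cannot be avoided, even for convex problems with affine dynamics.

Let $\R_t=\R$ for all $t$. A \emph{procedure with budget $B$} knows $\R$, $D$, the dynamics, the approximations and $c_{T+1}$. It learns the other costs through at most $B$ adaptive, possibly randomized, queries. A query $(t,x,u)$ returns the germs of $c_{t1},\dots,c_{tN}$ at $(x,u)$, and so in particular their values and subdifferentials. The point $x$ need not lie in $\X_t$. The procedure then outputs a number $U$. In the problems below the control set is a singleton, so solving a stage problem amounts to one query.

We use two classical facts about a channel whose output distributions form a finite set $\mathfrak B\subset\fP$. Its Shannon capacity, in nats, equals $\Capa(\mathfrak B)$ \cite[Theorem 13.1.1]{CT}. Further, let $0<R<\Capa(\mathfrak B)$ and $\gamma>0$. The channel coding theorem \cite[Theorem 7.7.1]{CT} gives, for all large $m$, pairwise disjoint sets $\cS_1,\dots,\cS_M\subset\{1,\dots,N\}^m$ with $M\ge e^{mR}$, and vectors $Q_{jl}\in\mathfrak B$, such that
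\begin{equation}\label{eq-code}
(Q_{j1}\otimes\dots\otimes Q_{jm})(\cS_j)\ge1-\gamma,\qquad j=1,\dots,M.
\end{equation}

\begin{proposition}\label{pr-lower}
Let $\R$ be a convex risk measure and $y\in\bbr^N$, with $C_y:=\Capa(\partial\R(y))>0$. Let $\gamma\in(0,1)$. There is $B_0$ such that for all $B\ge B_0$, $T\ge1$ and $D>0$ one can find problems $\cP_0,\dots,\cP_M$ with the following properties.

{\rm (a)} They have convex costs, the same affine dynamics, and the same convex piecewise affine lower approximations $\uV_t$. Each satisfies {\rm (A)--(C)} with $W=V$ and the given $D$.

{\rm (b)} In $\cP_0$ the approximations are exact on $\X_t$, and for $x\in\X_t$ the vector $y_t(x)$ equals $y$ up to an additive constant.

{\rm (c)} If a procedure with budget $B$ satisfies $\bbp(U\ge V_1(x_1))\ge1-\beta$ on each of these problems, then on $\cP_0$, with probability at least $1-\beta-\gamma$,
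\begin{equation}\label{eq-lower}
U-V_1(x_1)\ge(1-\gamma)D\Big\lfloor\frac{T-1}{m}\Big\rfloor,\qquad\text{where }
m:=\Big\lceil\frac{\ln(B/\gamma)}{(1-\gamma)C_y}\Big\rceil .
\end{equation}
\end{proposition}

\proof
Put $R=(1-\gamma)C_y$. The compact sets $\{q\in\fP:\KL(Q\|q)\le R\}$, $Q\in\partial\R(y)$, have empty intersection, and hence so do finitely many of them. Thus some finite set $\mathfrak B\subset\partial\R(y)$ has $\Capa(\mathfrak B)>R$. For large $B$ we obtain \eqref{eq-code} with the stated $m$ and with $M\ge e^{mR}\ge B/\gamma$.

{\it Construction.} The state $x=(x^1,\dots,x^m)\in(\bbr^N)^m$ records the last $m$ outcomes:
\[
F_{ti}(x)=(x^2,\dots,x^m,{\bf e}_i),
\]
where ${\bf e}_i$ is the $i$th coordinate vector. We identify a word $(i_1,\dots,i_m)$ with the state $({\bf e}_{i_1},\dots,{\bf e}_{i_m})$. Let $x_1$ be any word, and let $\X_t$, $t\ge2$, be the set of all words. Words have squared Euclidean norm $m$, and distinct words are at distance at least $\sqrt2$. Following a familiar device (cf.\ \cite{ZS}), we hide perturbations of a convex function near separated points of a sphere:
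\[
\varphi_0(x):=4D(\|x\|^2-m),\qquad
\varphi_j(x):=\varphi_0(x)+D\max_{v\in\cS_j}\big[1-4\|x-v\|^2\big]_+,\quad j\ge1 .
\]
Each $\varphi_j$ is the maximum of $\varphi_0$ and finitely many affine functions, so it is convex. On words, $\varphi_0=0$, while $\varphi_j$ equals $D$ on $\cS_j$ and $0$ elsewhere. Moreover, $\varphi_j=\varphi_0$ outside the union ${\cal N}_j$ of the closed balls of radius $1/2$ around the points of $\cS_j$. The closed sets ${\cal N}_1,\dots,{\cal N}_M$ are pairwise disjoint.

Let $J=\lfloor(T-1)/m\rfloor$ and ${\cal T}=\{km+1:1\le k\le J\}$. Problem $\cP_j$ has $c_{T+1}=0$, $c_{ti}(x)=y_i+\varphi_j(x)$ for $t\in{\cal T}$, and $c_{ti}(x)=y_i$ for the other stages. Denote its value functions, defined on the whole space, by $V^j_t$. They are finite and convex, $V^0_t\le V^j_t$, and $V^0_t=(T-t+1)\R(y)$ on words. Let $\uV_t$ be the maximum of supporting affine functions of $V^0_t$, one at each word. Then (b) holds, and $\uV_t\le V^j_t$ for every $j$.

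Among the costs paid from stage $t$ on, only the one at the first stage of ${\cal T}\cap[t,T]$ can depend on $x_t$. So the total costs from two words differ by at most $D$ on every scenario. Hence $\osc_{\X_t}V^j_t\le D$. Since $\uV_t$ is constant on words, (a) follows.

{\it Optimal values.} For $Q\in\partial\R(y)$ we have $\R(y+z)\ge\R(y)+Q^\top z$. Fix $j\ge1$. Apply this inequality with $Q=Q_{jl}$ at stage $(k-1)m+l$, for $1\le k\le J$ and $1\le l\le m$, and with any $Q\in\partial\R(y)$ at later stages. By backward induction, $V^j_1(x_1)-T\R(y)$ is at least the expectation of $\sum_{t\in{\cal T}}\varphi_j(x_t)$ under the product of these distributions. By \eqref{eq-code},
\begin{equation}\label{eq-sep}
V^j_1(x_1)\ge V^0_1(x_1)+(1-\gamma)DJ .
\end{equation}

{\it Queries.} Run the procedure on $\cP_0$. Each query lies in at most one set ${\cal N}_j$. So for some $j\ge1$, the probability of ever querying in ${\cal N}_j$ is at most $B/M\le\gamma$. Outside this event, the runs on $\cP_0$ and $\cP_j$ with the same internal randomness coincide. Therefore $U\ge V^j_1(x_1)$ holds on $\cP_0$ with probability at least $1-\beta-\gamma$. Together with \eqref{eq-sep}, this gives (c).
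\eop

We can now compare the two sides. Fix $\R$, $D$ and $\beta$, and let $T\to\infty$ with $B=ST$ and $\ln B=o(T)$. Then $T/m\to\infty$, and the right-hand side of \eqref{eq-lower} is $((1-\gamma)^2+o(1))\,C_yDT/\ln B$, with $\gamma$ arbitrarily small.

Suppose that $\R$ is coherent and not linear, and take $y=0$. Then $C_y=\Capa(\fA)>0$, and \eqref{eq-lower} matches \eqref{eq-gap2} with $\delta=0$. So, among procedures that are valid for all problems satisfying (A)--(C), the best gap that can be guaranteed when the residuals vanish is
\begin{equation}\label{eq-opt}
(1+o(1))\,\frac{\Capa(\fA)\,D\,T}{\ln B},
\end{equation}
and $U_S$ attains it. For $\avr_\alpha$ with uniform probabilities and $\alpha N$ an integer, the constant is $\ln(1/\alpha)$.

For a general convex $\R$, consider the problems whose vectors $y_t(x)$ lie, up to additive constants, in a compact set $\Y$ with $C_\Y>0$. Since $\lambda\to0$ in \eqref{eq-gap2}, Proposition \ref{pr-maj}(ii) allows $\Gamma=(C_\Y+o(1))\lambda$. Proposition \ref{pr-lower} applies to every $y\in\Y$. Hence \eqref{eq-opt} holds for this class with $C_\Y$ in place of $\Capa(\fA)$.

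\begin{remark}{\rm
If $B_0\le B\le\gamma e^{(1-\gamma)C_y(T-1)}$, then $m\le T-1$, and the gap in \eqref{eq-lower} is at least $(1-\gamma)D$. Thus, when $D$ is proportional to $T$, no procedure with a subexponential budget certifies a gap $o(T)$. Some information such as (C) is therefore necessary for the results of Section \ref{sec-ra}.
}\eop\end{remark}

\section{Concluding remarks}

The effort needed to certify a gap of $\varepsilon$ per stage is governed by the ratio $CD/\varepsilon$, rather than by the number of stages. The certified gap has three parts: the Bellman residuals, which SDDP reduces; the premiums, which vanish in the nondegenerate cases of Section \ref{sec-risk}; and a confidence margin which is free of $T$.

There are limitations. The number $D$ must be supplied, and for the value of the unmodified SDDP policy it may be of order $T$; Section \ref{app-pol} addresses this by modifying the policy. The factor $e^{D/\lambda}$ can be very large, which by Section \ref{sec-opt} is unavoidable in the worst case. We do not claim that $U_S$ is below the estimate of \cite{GSC} on every instance, and we have not tested it numerically.

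\section{Appendix}

\subsection{A policy with a certified value}\label{app-pol}

Condition (C$'$) controls the oscillation of $V_t$, but not that of $\hat V_t$. We show that it nevertheless yields a policy whose value is certified with the same leading term as in \eqref{eq-gap2}. Assume (A), (B), (C$'$), and $\osc_{\X_t}\uV_t\le D-D_0$ for $t\le T$. Keep $\lambda$, $K$, $h_t$ and $G$ as in Section \ref{sec-bound}.

Call $x\in\X_t$ \emph{regular} if $r_t(x)\le h_t$. Fix regular reference states $\tilde x_1=x_1,\tilde x_2,\dots,\tilde x_T$, for instance those of a pass with $Z=0$. Split the horizon into $\lceil T/m\rceil$ consecutive blocks of at most $m$ stages. Going backward in time, define two policies started from $x$ at stage $t$.
\begin{itemize}
\item The \emph{direct} policy applies $\hat u_t(x)$ and continues with the guarded policy from the next state.
\item The \emph{guarded} policy equals the direct one if $x$ is regular and $t$ is not the first stage of a block. Otherwise it imitates, as in (C$'$), the direct policy started from $\tilde x_t$.
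\end{itemize}
At stage $T+1$ both policies just pay the final cost.

From each $\tilde x_t$, run $S$ new independent partial passes, sampled as in Section \ref{sec-bound}, up to the last stage of the block containing $t$. This takes at most $STm$ stage problems. Let $I$ be the number of these $ST$ passes that meet an irregular state.

\begin{proposition}
With probability at least $1-\beta$, the nested risk of the direct policy started from $x_1$ is at most
\begin{equation}\label{eq-pol}
G+\frac{DT}{m}+\frac{4K\max\{\lambda,mD\}\,\big(I+\ln(1/\beta)\big)}{S}.
\end{equation}
\end{proposition}

\proof
Let $d_t(x)$ and $\bar d_t(x)$ be the nested risks of the direct and the guarded policy, each reduced by $\uV_t(x)+\sum_{j=t}^Th_j$. Then $\bar d_{T+1}=0$. For regular $x$, \eqref{eq-maj} gives
\begin{equation}\label{eq-dir}
\exp\{d_t(x)/\lambda\}\le\sum_iq_{ti}(x)\exp\{\bar d_{t+1}(x^+_{ti}(x))/\lambda\}.
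\end{equation}
When the guarded policy imitates, $\bar d_t(x)\le d_t(\tilde x_t)+D$; otherwise $\bar d_t(x)=d_t(x)$. Consequently $d_t(\tilde x_t)\le\sup\bar d_{t+1}$ and $\sup\bar d_t\le\sup\bar d_{t+1}+D$.

Let $\varpi_t$ be the probability that a partial pass from $\tilde x_t$ meets an irregular state. Fix a block $\{t_1,\dots,t_2\}$ and put
\[
b:=\sup\bar d_{t_2+1},\qquad A:=\max_{t_1\le t\le t_2}d_t(\tilde x_t)-b,\qquad \varpi:=\max_{t_1\le t\le t_2}\varpi_t .
\]
The preceding estimates give $A\le mD$. Iterating \eqref{eq-dir} from $\tilde x_t$ until the first irregular state in the block, or until stage $t_2+1$, gives
\[
\exp\{(d_t(\tilde x_t)-b)/\lambda\}\le1-\varpi_t+\varpi_tKe^{A/\lambda}.
\]
Hence $e^{A/\lambda}\le1+\varpi Ke^{A/\lambda}$. If $\varpi K\le\frac12$, then $A\le-\lambda\ln(1-\varpi K)\le2\lambda\varpi K$. Otherwise $A\le mD\le2mD\varpi K$. In both cases
\[
d_{t_1}(\tilde x_{t_1})\le b+2K\max\{\lambda,mD\}\sum_{t=t_1}^{t_2}\varpi_t .
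\]
For the last block $b=0$, and for the others $b\le D+d_{t_2+1}(\tilde x_{t_2+1})$. There are at most $T/m$ boundaries between blocks, so
\[
d_1(x_1)\le\frac{DT}{m}+2K\max\{\lambda,mD\}\sum_{t=1}^T\varpi_t .
\]
Finally, $I$ is a sum of independent Bernoulli variables with total mean $\mu=S\sum_t\varpi_t$. Thus $\bbe[e^{-I}]\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. By Markov's inequality, $\mu\le2(I+\ln(1/\beta))$ with probability at least $1-\beta$.
\eop

Suppose that the residuals at the visited states are at most $\delta$ and that $h_t=\delta+\lambda C$, so that $I=0$. For large $n=ST$, take $m=\lceil\ln^2n\rceil$ and choose $\lambda$ so that $K=n/\ln^4n$. For fixed $\beta$, the last two terms of \eqref{eq-pol} are then $O(DT/\ln^2n)$. The budget $B=nm$ satisfies $\ln B\sim\ln n$. So the certified value of the policy exceeds $\uV_1(x_1)$ by at most $T\delta+(C+o(1))DT/\ln B$.

\subsection{Stochastic Programming modeling}

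In Stochastic Programming formulations the decision of stage $t$ is taken after $\xi_t$ is observed. The construction of \cite{GSC} was developed for the SOC order of events. Ours applies to both orders: it suffices to regard the list of the $N$ recourse decisions as one control. The components of $y_t(x)$ are then the optimal values of the $N$ subproblems at $x$, which the backward step of SDDP also solves. Propositions \ref{pr-main} and \ref{pr-gap} hold unchanged, with $NT$ subproblems per pass.

\end{document}
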